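# Optimal Compressed Imaging Mass Spectrometry with a Fixed Laser Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** Compressed sensing has been proposed as a way of acquiring fewer spectra in imaging mass spectrometry (IMS). The proposed scheme needs laser masks that change from shot to shot, ionizes each pixel many times and ignores counting noise. We study a model in which ion counts are Poisson distributed and the laser consumes the material that it hits. For $m/z$-images with values in $[0,1]$, $L^1$-norm at most $a\le1$ and total variation at most $v\ge1$, we show that the minimax mean squared error from $m$ spectra at ion yield $D$ is
$$\min\{a,\ v^2/m+v\,(a/(mD))^{1/4}+v/\sqrt D\}$$
up to a factor $\log^3m$. The lower bound holds for all programmable and adaptive masks. The upper bound is attained by one randomly drawn laser profile that is only translated, with the damage from earlier shots taking the place of programmable optics. For fixed $a,v$ and $D=m^\theta$ with $1<\theta<3$, we determine the optimal average error of $c$ channels up to constants: it is $(\log(1+\min\{c,m\})/(mD))^{1/4}$. In this range, and with $c\ge m$, no adaptive instrument improves on a fixed profile with predetermined positions by more than a constant factor.

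AMS classification scheme numbers: 94A12, 62C20, 62G05, 68U10

## 1. Introduction

### 1.1. Imaging mass spectrometry

IMS maps the molecules in a tissue section. A laser desorbs one spot, a spectrum with $c$ channels is recorded, and the stage moves on. Halving the pixel size therefore quadruples the number of spectra.

Bartels, Dülk, Trede, Alexandrov and Maaß [1] proposed to illuminate many pixels at once and to reconstruct the data from the resulting measurement-mean spectra, using the $\ell_1$-norm and the total variation (TV) as priors. They proved robust recovery under restricted isometry assumptions and with additional gradient measurements. They also named three ways in which their model departs from an instrument:

1. Ionization damages the sample, so a point cannot be measured repeatedly.
2. The optics can produce a structured laser profile, but cannot change it during an experiment.
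3. The noise is better described as Poisson than as Gaussian.

This paper determines how much of the gain of compressed sensing survives all three.

### 1.2. Compressed sensing under physical constraints

Poisson compressed sensing with nonnegative, flux-preserving matrices was analysed by Raginsky et al. [2]. Jiang, Raskutti and Willett [3] obtained minimax bounds for a given matrix of restricted isometry type, and observed that plain downsampling can be better at low intensity. Multiplexing is known to amplify the noise present in the signal [4], although it can be efficient for sparse astronomical scenes [5]. Masks that maximize the Fisher information of a finite-dimensional parameter under a flux constraint are studied in [6]. Translates of a single mask lead to random convolution [7], where every pixel is read many times.

The closest minimax theory concerns density estimation from quantized samples [8, 9]. There the rates depend on the product of the sample size and the alphabet size, and our term $(mD)^{-1/4}$ is an analogue of this. In that setting each sample may use its own quantizer. In IMS all ions and all channels share the same $m$ masks, and we require in addition that these come from one profile.

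For a single sparse signal, adaptive measurements can remove logarithmic factors [10], but they give little more in the worst case [11]. We determine how this gain depends on the number of channels that share the masks.

### 1.3. Contributions and paper organization

Consider images with values in $[0,1]$, $L^1$-norm at most $a$ and total variation at most $v\ge1$. We prove three results.

- **The optimal error** (theorem 6.1). Up to a factor $\log^3m$, the minimax error is the expression given in the abstract. It is attained, for all channels at once, by one random profile that depends only on $m$. For fixed $a,v$ and $m\le D\le m^3$, the attainable resolution is, up to logarithms, the geometric mean of the raster resolution $m^{-1/2}$ and the counting limit $D^{-1/2}$.
- **The exact logarithm** (theorem 6.2). For fixed $a,v$ and $D=m^\theta$ with $1<\theta<3$, the optimal error has order $(\log(1+\min\{c,m\})/(mD))^{1/4}$. For nonadaptive masks the logarithm is always $\log m$. Adaptivity is thus worth a factor $(\log m)^{1/4}$ for one channel and only a constant for many.
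- **Universality** (theorem 5.6). If arbitrarily fine features are allowed, one fixed profile simulates every programmable instrument on such images to any accuracy. The cost is one extra shot and half of the ions.

The main idea is that the first two constraints can be played against each other. Material that has been removed yields no ions, so earlier shots decide which part of the profile is active in later ones. The oversampling technique of [12] uses ablation in a similar way to shrink a single laser spot.

Section 2 collects preliminaries and section 3 describes the model. Section 4 contains the lower bounds and section 5 the constructions. They are combined in section 6, and section 7 discusses limitations.

## 2. Preliminaries

Let $\Omega=[0,1)^2$. We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$ and $\|\cdot\|_{TV}$ for the anisotropic total variation in the interior of $\Omega$. The notation $x\lesssim y$ means $x\le Cy$, where $C$ is absolute unless stated otherwise. We write $x\asymp y$ if $x\lesssim y\lesssim x$. Throughout, $\ell=\log m$.

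A number $h=2^{-k}$ with $k\in\mathbb N_0$ is called dyadic, and $\Pi_h$ denotes averaging over the dyadic squares of side $h$. The orthonormal Haar basis consists of the constant function and, for each dyadic square of side $h$, three functions $\psi=h^{-1}(1_{Q^+}-1_{Q^-})$. Here $Q^+$ and $Q^-$ each consist of two quadrants of the square. The range of $\Pi_h$ is spanned by the constant and the Haar functions of side at least $2h$.

Let $f:\Omega\to[0,1]$ and $\|f\|_{TV}\le v$ with $v\ge1$. The Poincaré inequality on each square gives
$$\|f-\Pi_hf\|_2^2\le\|f-\Pi_hf\|_1\le vh,\qquad \sum_{\psi\text{ of side }h}|\langle f,\psi\rangle|\le3v. \tag{2.1}$$
By [13, theorem 8.1], at most $Cv/\tau$ Haar coefficients of $f$ exceed $\tau$ in modulus. Integrating in $\tau$ yields
$$\sum_\psi\min\{\langle f,\psi\rangle^2,\tau^2\}\lesssim v\tau. \tag{2.2}$$

We use Bernstein's inequality [14] in two forms. Independent Poisson variables $Y_i$ with means $\mu_i$ satisfy
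$$\mathbb P\Big(\Big|\sum_iw_i(Y_i-\mu_i)\Big|>\Big(2x\sum_iw_i^2\mu_i\Big)^{1/2}+x\max_i|w_i|\Big)\le2e^{-x}. \tag{2.3}$$
A sum of independent $[0,1]$-valued variables whose mean is $\mu$ exceeds $2\mu+2x$ with probability at most $e^{-x}$.

Finally, soft thresholding $\operatorname{soft}_\tau(x)=\operatorname{sign}(x)\max\{|x|-\tau,0\}$ satisfies, for $d\ge0$,
$$|\operatorname{soft}_\tau(x+z)-x|\le\min\{|x|,2\tau\}+d\quad\text{whenever }|z|\le\tau+d. \tag{2.4}$$

## 3. A physical model for compressed imaging mass spectrometry

### 3.1. The data

A datacube is a family $f=(f_1,\dots,f_c)$ of $m/z$-images. The priors of [1] are expressed by the classes
$$\mathcal F(a,v)=\{f:\Omega\to[0,1]\ \mid\ \|f\|_1\le a,\ \|f\|_{TV}\le v\},\qquad 0<a\le1\le v.$$
The number $\|f_j\|_1$ is the height of the mean spectrum in channel $j$. The ion yield $D$ is the expected number of ions that the whole sample would release in a channel with $f_j\equiv1$.

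### 3.2. First constraint: the sample is consumed

**Definition 3.1.** *A scan with $m$ shots is a sequence of measurable masks $\varphi_i:\Omega\to[0,1]$ with $\sum_{i=1}^m\varphi_i\le1$. The mask $\varphi_i$ may depend on a random seed, independent of the sample, and on the spectra $Y_1,\dots,Y_{i-1}$. Given these, the entries of the next spectrum are independent with*
$$Y_{ij}\sim\operatorname{Poisson}\Big(D\int_\Omega\varphi_if_j\Big),\qquad j=1,\dots,c.$$
*The scan is nonadaptive if the masks depend on the seed only.*

Here $\varphi_i(x)$ is the fraction of the original material at $x$ that shot $i$ desorbs. An estimator $\hat f$ is a function of the seed and the spectra, and expectations are taken over both. We may assume that $0\le\hat f_j\le1$.

### 3.3. Second constraint: the profile is fixed

**Definition 3.2.** *A scan has a fixed profile if there are a set $F\subset\mathbb R^2$, depending on the seed only, and stage positions $t_i\in\mathbb R^2$ such that $\varphi_i$ is the indicator function of*
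$$\big(\Omega\cap(F+t_i)\big)\setminus\bigcup_{l<i}(F+t_l).$$

Thus each point is ablated completely by the first shot that hits it.

## 4. Limits of any scan

The first bound hides small bright spots in a dim background. Its proof applies the second moment method [15] across channels, and stops the experiment at a pixel as soon as that pixel has received too much attention.

**Proposition 4.1.** *Let $G$ be a set of $g$ channels and let $\rho$ be dyadic with $\rho^2\le a/(200g)$. Suppose that*

*(i) $mD\rho^4\le a\log(2g)/100$, or (ii) $g=1$ and $D\rho^2\le1/4$.*

*Then there is a distribution on $\mathcal F(a,v)$, depending only on $a,v,g,\rho$, with the following property. If the channels in $G$ are drawn from it independently and the other channels are fixed, then every scan with $m$ shots and every estimator satisfy*
$$\frac1g\sum_{j\in G}\mathbb E\|\hat f_j-f_j\|_2^2\gtrsim\min\{v\rho,\ a/g\}.$$

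*Proof.* Let $K\ge1$ be the largest power of two not exceeding $\min\{v/(2\rho),\,a/(200g\rho^2)\}$. Divide the $\rho^{-2}$ pixels of side $\rho$ into $K$ blocks of $B=\rho^{-2}/K\ge200g$ pixels.

Each channel in $G$ has the background value $a/2$. Independently for each block and channel, with probability $1/2$ the block is left empty. Otherwise a spot of height $1/2$ is added on a uniformly chosen pixel of the block. The resulting images have total variation at most $2K\rho\le v$ and belong to $\mathcal F(a,v)$.

In each block and channel $j\in G$, *declare* the pixel on which $\hat f_j$ has the largest mean, breaking ties by a fixed rule. A spot is *found* if its pixel is declared in its channel. A spot that is not found causes a squared error of at least $\rho^2/8$ in its block. Since $Kg/2$ spots are expected, it suffices to show that the expected number $\mathcal N$ of found spots is at most $Kg/4$. The average error is then at least $K\rho^2/32$, as claimed.

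For a configuration $\sigma$ of spots and a pixel $p$, let $G_p(\sigma)$ be the set of channels in $G$ in which the block of $p$ is empty. Adding a spot at $p$ in a channel $j\in G_p(\sigma)$ divides the prior probability by $B$. Hence
$$\mathcal N=\sum_\sigma\mathbb P(\sigma)\,\frac1B\sum_p\sum_{j\in G_p(\sigma)}\mathbb P_{\sigma+(j,p)}(p\text{ is declared in channel }j). \tag{4.1}$$

*Case (ii).* The added spot releases at most $D\rho^2/2\le1/8$ ions on average, and if none is counted, the scan proceeds as under $\sigma$. Exactly $K$ pixels are declared, so $\mathcal N\le K/B+K/8\le K/4$.

*Case (i).* Put
$$\Delta_{ip}=\frac D2\int_p\varphi_i,\qquad\mu_i=\frac{Da}2\int_\Omega\varphi_i,\qquad Z_t(p)=\sum_{i\le t}\frac{\Delta_{ip}^2}{\mu_i},$$
with $0/0=0$. We have $\Delta_{ip}\le D\rho^2/2$ and $\sum_p\Delta_{ip}=\mu_i/a$. For every course of the scan, the average of $Z_m(p)$ over all pixels is therefore at most $mD\rho^4/(2a)\le\kappa/200$, where $\kappa=\log(2g)$.

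Let $A_p$ be the event that $Z_m(p)>\kappa$ or that $p$ is declared in some channel of $G$. It occurs for a fraction at most $1/200+g/B\le1/100$ of the pixels. Thus, for fixed $\sigma$, the numbers $q_p=\mathbb P_\sigma(A_p)$ have average at most $1/100$.

Fix $p$ and let $\nu=\max\{t\le m\mid Z_t(p)\le\kappa\}$. This is a stopping time, because $Z_{t+1}(p)$ is determined by the seed and the first $t$ spectra. The event $A_p$ is determined at time $\nu$, since it contains $\{\nu<m\}$.

For $j\in G_p(\sigma)$ let $L_j$ be the likelihood ratio of $\mathbb P_{\sigma+(j,p)}$ to $\mathbb P_\sigma$ at time $\nu$. It is a product of Poisson likelihood ratios in channel $j$. Given the past, the $i$th factor has mean one and second moment at most $\exp(\Delta_{ip}^2/\mu_i)$, because the mean count is at least $\mu_i$. The $i$th factors of different channels are conditionally independent. Optional stopping gives
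$$\mathbb E_\sigma L_j=1,\qquad\mathbb E_\sigma L_jL_{j'}=1\quad(j\ne j'),\qquad\mathbb E_\sigma L_j^2\le e^\kappa=2g.$$
So $\sum_jL_j$ has variance at most $2g^2$, and the Cauchy–Schwarz inequality yields
$$\sum_{j\in G_p(\sigma)}\mathbb P_{\sigma+(j,p)}(A_p)=\mathbb E_\sigma\Big[1_{A_p}\sum_jL_j\Big]\le gq_p+g\sqrt{2q_p}.$$
Inserting this into (4.1) and using concavity, we obtain $\mathcal N\le Kg(0.01+\sqrt{0.02})\le Kg/4$. $\square$

The second bound holds however large the ion yield is. It is a projected form of the van Trees inequality [16].

**Proposition 4.2.** *Let one channel $f$ range over $\mathcal F(a,v)$ and let the others be zero. Every scan with $m$ shots and every estimator satisfy*
$$\sup_f\mathbb E\|\hat f-f\|_2^2\gtrsim\min\{a,\ v^2/m\}.$$

*Proof.* Let $K=2m$ and $\rho=\min\{v/(4K),\sqrt{a/(4K)}\}$. Choose $K$ disjoint squares of side $\rho$ in $\Omega$. Let $f$ take the value $x_k\in[0,1]$ on the $k$th square and vanish elsewhere. Then $f\in\mathcal F(a,v)$.

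Give $x$ the density $\omega(x)=\prod_k2\sin^2(\pi x_k)$, for which $\mathbb E\|\nabla\log\omega\|^2=4\pi^2K$. Let $\hat x$ be the vector of means of $\hat f$ on the squares.

Fix the seed and a sequence $y$ of counts. This fixes all masks, so the likelihood $L_y(x)$ is a smooth function of $m$ linear forms in $x$. It is constant along some subspace of dimension $m$, with orthogonal projection $P_y$. As $\omega$ vanishes on the boundary of the cube, integration by parts gives
$$-\int\langle x-\hat x(y),P_y\nabla\omega\rangle L_y\,dx=m\int\omega L_y\,dx.$$
Summing over $y$, averaging over the seed and applying the Cauchy–Schwarz inequality, we get $m^2\le4\pi^2K\,\mathbb E\|x-\hat x\|^2$. Hence
$$\mathbb E\|\hat f-f\|_2^2\ge\rho^2\,\mathbb E\|x-\hat x\|^2\gtrsim K\rho^2\gtrsim\min\{a,v^2/m\}.\qquad\square$$

## 5. Recovery with a fixed profile

### 5.1. Selecting masks by damage

Let $2\le M\le N$ be powers of two. In sections 5.1–5.3, a pixel is a dyadic square of side $1/N$, translations of subsets of $\Omega$ are taken modulo one, and $\Lambda=(M^{-1}\mathbb Z/\mathbb Z)^2$.

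**Definition 5.1.** *A tile is a union $P$ of pixels whose translates $P+t$, $t\in\Lambda$, partition $\Omega$.*

**Lemma 5.2.** *Let $P_1,\dots,P_L$ be tiles, $J=L^2+2L$ and $D'=D/J$. There is a fixed-profile scan with $(2L+1)M^2$ shots, at positions that depend only on $L,M,N$, with the following property. For each channel $f\in\mathcal F(a,v)$ it provides independent counts*
$$Y_{l,t}\sim\operatorname{Poisson}\Big(D'\int_{P_l+t}\tilde f_l\Big),\qquad l=1,\dots,L,\quad t\in\Lambda,$$
*where the images $\tilde f_l:\Omega\to[0,1]$ do not depend on the tiles and satisfy*
$$\|\tilde f_l-f\|_2^2\le\|\tilde f_l-f\|_1\le2v/N. \tag{5.1}$$
*The profile lies in $(-1,1)^2$ and is made of rectangles of size $1/(JN)\times1/N$.*

*Proof.* Cut every pixel into $J$ vertical strips of equal width, and let $\Sigma_k$ be the union of the $k$th strips of all pixels. Let $F$ be the periodic extension of $\bigcup_l(P_l\cap\Sigma_l)$, restricted to $(-1,1)^2$.

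A *pass with offset* $o\in\{0,\dots,L^2+L\}$ consists of the $M^2$ shots at the positions $t+(o/(JN),0)$, where $t\in\Lambda$ is represented in $\Omega$. The shot belonging to $t$ illuminates
$$\bigcup_{l=1}^L\big((P_l+t)\cap\Sigma_{l+o}\big).$$
The shots of one pass are therefore disjoint, and together they cover $\Sigma_{o+1},\dots,\Sigma_{o+L}$.

First make the passes with offsets $0,L+1,\dots,L(L+1)$. They consume all strips except $\Sigma_{l(L+1)}$, $l=1,\dots,L$. Then make the passes with offsets $lL$, $l=1,\dots,L$. The only multiple of $L+1$ among $lL+1,\dots,lL+L$ is $lL+l$. In the $l$th of these passes, the shot belonging to $t$ thus has the mask $(P_l+t)\cap\Sigma_{l(L+1)}$.

This gives the stated counts if $\tilde f_l$ is defined on each pixel as the mean of $f$ over its strip number $l(L+1)$. On a pixel $p$, the mean of $f$ over a vertical segment is a function of the horizontal coordinate with variation at most $N\|f|_p\|_{TV}$. Hence $\|\tilde f_l-\Pi_{1/N}f\|_1\le v/N$, and (5.1) follows from (2.1). $\square$

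### 5.2. Scrambled tiles

We always take $P_1=[0,1/M)^2$, the *raster tile*. For dyadic $h$ with $1/N\le h<1/M$, cut $P_1$ into squares $Q_r$ of side $h$ and draw $z_r\in\Lambda$ independently and uniformly. The tile $P=\bigcup_r(Q_r+z_r)$ is called a *scrambled tile of spot size $h$*.

Given counts $Y_t$ from this tile and a pilot image $u$, we estimate a Haar coefficient by
$$X(\psi)=\langle u,\psi\rangle+\sum_{t\in\Lambda}w_t\Big(\frac{Y_t}{D'}-\int_{P+t}u\Big),\qquad w_t=h^{-2}\int_{P+t}\psi. \tag{5.2}$$
This is a translation-structured version of the count sketch [17].

**Lemma 5.3.** *Let $M^2\le m$, $h^2D'\ge1$ and $8M^{-2}\le\eta\le1$. Fix $\tilde f:\Omega\to[0,1]$ and $u$ with $\|\tilde f\|_1\le3a$ and $\|\tilde f-u\|_2\le\varepsilon$. Given $P$, let the $Y_t$ be independent Poisson variables with means $D'\int_{P+t}\tilde f$. For each Haar function $\psi$ with side in $[2h,1/M]$, with probability at least $1-\eta$,*
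$$|X(\psi)-\langle\tilde f,\psi\rangle|\lesssim\frac{\varepsilon}{M\sqrt\eta}+\frac1{Mh}\sqrt{\frac{a\ell}{D'}}+\frac{\ell}{\sqrt{D'}}.$$

*Proof.* The function $\psi$ is supported in one square $P_1+t_0$. Let $\psi_r$ be its value on $Q_r+t_0$, so that $\sum_r\psi_r=0$ and $\sum_r\psi_r^2=h^{-2}$. The square $Q_r+t_0$ belongs to $P+t$ for $t=t_0-z_r$.

Put $e_r(t)=\int_{Q_r+t}(\tilde f-u)$ and note that $\sum_{r,t}e_r(t)^2\le h^2\varepsilon^2$. Then $X(\psi)-\langle\tilde f,\psi\rangle=I+\xi$, where
$$I=\sum_{r\ne r'}\psi_r\,e_{r'}(t_0+z_{r'}-z_r),\qquad\xi=\frac1{D'}\sum_tw_t\big(Y_t-\mathbb E[Y_t\mid P]\big).$$

*Interference.* Let $\bar e_r$ be the average of $e_r$ over $\Lambda$. Since $\sum_r\psi_r=0$, we have $\mathbb EI=-\sum_r\psi_r\bar e_r$, and so $(\mathbb EI)^2\le\varepsilon^2/M^2$. The differences $z_{r'}-z_r$ belonging to distinct unordered pairs are pairwise independent and uniform. Therefore
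$$\operatorname{Var}I\le2\sum_r\psi_r^2\cdot M^{-2}\sum_{r',t}e_{r'}(t)^2\le2\varepsilon^2/M^2.$$
By Markov's inequality, $|I|\le\sqrt6\,\varepsilon/(M\sqrt\eta)$ except with probability $\eta/2$.

*Counting noise.* We have $\sum_tw_t^2=h^{-2}+\sum_{r\ne r'}\psi_r\psi_{r'}1_{\{z_r=z_{r'}\}}$. This has mean at most $h^{-2}$ and, by pairwise independence, variance at most $2h^{-4}M^{-2}$. Hence $\sum_tw_t^2\le2h^{-2}$ except with probability $2M^{-2}$.

Each integral $\int_{P+t}\tilde f$ is a sum of independent variables in $[0,h^2]$ and has mean at most $3a/M^2$. Except with probability $M^2e^{-2\ell}\le M^{-2}$, all these integrals are at most $6a/M^2+4h^2\ell$.

On these two events, (2.3) with $x=2\ell$ shows that, except with probability $2m^{-2}\le M^{-2}$,
$$|\xi|\lesssim\frac1{Mh}\sqrt{\frac{a\ell}{D'}}+\frac\ell{\sqrt{D'}}+\frac{\ell}{hD'}.$$
The last term is at most $\ell/\sqrt{D'}$. The three exceptional probabilities add up to $4M^{-2}\le\eta/2$. $\square$

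### 5.3. Reconstruction

Fix dyadic scales $1=h_0>h_1>\dots>h_S\ge1/N$. We apply lemma 5.2 to a list of $L$ tiles that contains the raster tile and, for each $s$ with $h_s<1/M$, $R$ scrambled tiles of spot size $h_s$. All tiles are drawn independently. Each channel is then reconstructed by iterating wavelet thresholding [18], with an absolute constant $C_1\ge1$.

---
**Algorithm 1:** Reconstruction of one channel

**Input:** the counts $Y_{l,t}$ and the scales $h_1,\dots,h_S$

**Initialization:** $u_0=0$

**for** $s=1,\dots,S$ **do**

1. For $\psi$ constant, or of side at least $2h_s$ and larger than $1/M$, set $X(\psi)=\sum_t\psi|_{P_1+t}\,Y_{1,t}/D'$.
2. For $\psi$ with side in $[2h_s,1/M]$, let $X(\psi)$ be a median of the $R$ estimates (5.2) from the tiles of spot size $h_s$, with pilot $u_{s-1}$.
3. Set $u_s=\sum_\psi\operatorname{soft}_{C_1h_s}(X(\psi))\,\psi$, summing over these $\psi$.

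**Output:** $\hat f$, obtained by clipping $u_S$ to $[0,1]$

---

Each estimate (5.2) can be computed for all $\psi$ at once by a back-projection and a fast Haar transform.

**Proposition 5.4.** *Let $M^2\le m$, $N\le m$, $8M^{-2}\le\eta\le1/32$ and $(16\eta)^{R/4}\le m^{-4}$. Suppose that $vh_S\le a$ and that, for $s=1,\dots,S$,*
$$h_s\ge\Big(\frac{a\ell}{M^2D'}\Big)^{1/4},\qquad h_s\ge\frac\ell{\sqrt{D'}},\qquad vh_{s-1}\le\eta M^2h_s^2. \tag{5.3}$$
*Then algorithm 1 satisfies $\mathbb E\|\hat f-f\|_2^2\lesssim vh_S$ for every $f\in\mathcal F(a,v)$.*

*Proof.* We show by induction that, with high probability,
$$\|u_s-f\|_2^2\le C_0C_1vh_s, \tag{5.4}$$
where $C_0\ge1$ is an absolute constant that does not depend on $C_1$. For $s=0$ this is trivial. Assume (5.4) for $s-1$, condition on the data used so far, and put $\tau=C_1h_s$.

*Fine coefficients.* The tiles of stage $s$ and their counts are independent of $u_{s-1}$. By (5.1),
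$$\|\tilde f_l\|_1\le3a,\qquad\|\tilde f_l-u_{s-1}\|_2^2\le6C_0C_1vh_{s-1}.$$
By (5.3), the bound of lemma 5.3 is then at most a constant times $\sqrt{C_0C_1}\,h_s$. This is at most $\tau$ if $C_1$ is large enough.

For a given $\psi$, the probability that at least $R/4$ of the $R$ estimates violate this bound is at most $2^R\eta^{R/4}\le m^{-4}$. Define $d(\psi)\ge0$ by $d(\psi)^2=\frac4R\sum_l\langle\tilde f_l-f,\psi\rangle^2$, where $l$ runs over the tiles of stage $s$. At most $R/4$ of them have $|\langle\tilde f_l-f,\psi\rangle|>d(\psi)$. Outside the exceptional event, more than half of the estimates, and hence their median, satisfy
$$|X(\psi)-\langle f,\psi\rangle|\le\tau+d(\psi). \tag{5.5}$$

*Coarse coefficients.* The estimate in step 1 has mean $\langle\tilde f_1,\psi\rangle$ and variance at most $1/D'$. Its weights are at most $1/(h_SD')\le1/\sqrt{D'}$. By (2.3) it deviates from its mean by at most a constant times $\ell/\sqrt{D'}\le h_S$, except with probability $2m^{-4}$. We impose this event once, for all stages. It gives (5.5) with $d(\psi)=|\langle\tilde f_1-f,\psi\rangle|$.

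By (5.1) and Bessel's inequality, $\sum_\psi d(\psi)^2\le10v/N$. Now (2.1), (2.4) and (2.2) give
$$\|u_s-f\|_2^2\le vh_s+2\sum_\psi\min\{\langle f,\psi\rangle^2,4\tau^2\}+\frac{20v}N\le C_0C_1vh_s.$$

There are at most $m^2$ coefficients and $\log_2m$ stages, so the total failure probability is $\lesssim1/m\le h_S$. On failure the squared error is at most one. $\square$

### 5.4. Adaptive scans

With few channels, the logarithm in (5.3) can be reduced by repeatedly discarding unpromising coefficients. The idea comes from distilled sensing [10] and successive halving [19].

**Proposition 5.5.** *Let $m$ exceed an absolute constant, $m\le D\le m^3$ and $c\le m$. There are a scan with at most $m$ shots and an estimator such that, for all cubes in $\mathcal F(1,v)^c$ and all $j$,*
$$\mathbb E\|\hat f_j-f_j\|_2^2\lesssim v\Big(\frac{\log(1+c)}{mD}\Big)^{1/4}+cv^2\ell^6\Big(\frac1m+\frac1{\sqrt D}\Big).$$

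*Proof.* Let $\lambda=\log(1+c)$ and let $\rho$ be the largest dyadic number not exceeding $(\lambda/(mD))^{1/4}$. Then $\rho\gtrsim D^{-1/2}$. One shot with $\varphi\equiv1/2$ estimates the means with variance at most $2/D$. Coefficients of side less than $\rho$ are set to zero, at a cost of at most $v\rho$.

*The scan.* For each side $h=2^s\rho\le1$ and each of the three Haar types, start with all $h^{-2}$ functions active. Their supports are disjoint. In round $k=0,1,\dots$ put
$$w=\frac1{100(s+1)^2(k+1)^2},$$
and let $n$ be the largest power of two not exceeding $wm$. Split the active set $\mathcal A$, of size $2^{-k}h^{-2}$, uniformly at random into $\min\{n,|\mathcal A|\}$ groups of equal size.

For each group fire the two masks $w1_{\bigcup Q^+}$ and $w1_{\bigcup Q^-}$, and assign $X_j(\psi)=(Y_j^+-Y_j^-)/(Dwh)$ to all its members. If $|\mathcal A|\le\min\{n,\sqrt D\}$, output these values and stop. Otherwise drop the half of $\mathcal A$ with the smallest $\max_j|X_j(\psi)|$. Dropped coefficients are estimated by zero.

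We have $s,k\lesssim\ell$, so $w\gtrsim\ell^{-4}$ and $n\ge1$. The weights $w$ of all rounds add up to less than $1/10$. Hence the masks sum to at most one, and there are at most $m$ shots.

*One round.* Condition on the earlier rounds and write $X_j(\psi)=\langle f_j,\psi\rangle+I+\xi$. Here $I$ is the sum of the other coefficients in the group, and $\mathbb E|I|\le3v/n$ by (2.1). Given the groups, the noise $\xi$ has weights of modulus at most $1/(Dw\rho)$ and variance at most
$$\sigma^2=\frac{1}{Dw}\Big(1+\frac{2^{-k}}{nh^2}\Big).$$
So (2.3) provides a tail bound $\mathbb P(|\xi|>t)\le p(t)$ with
$$\sup_{t>0}\ t\min\{1,c\,p(t)\}\lesssim\sigma\sqrt\lambda+\frac{\lambda}{Dw\rho}.$$

Suppose that $\psi$ is dropped in this round, and that $x=|\langle f_j,\psi\rangle|>0$. Then either $|I+\xi|\ge x/2$, or at least half of the active functions $\psi'$ have $\max_{j'}|X_{j'}(\psi')|>x/2$. For each such $\psi'$, one of the three summands of some $X_{j'}(\psi')$ exceeds $x/6$ in modulus. Markov's inequality, (2.1) and $|\mathcal A|>\min\{n,\sqrt D\}$ give
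$$\mathbb P(\psi\text{ is dropped})\lesssim\min\{1,c\,p(x/6)\}+\frac{cv}{x\min\{n,\sqrt D\}}.$$
Multiply by $x^2$ and sum over $\psi$, using (2.1) again. The expected loss of the round in channel $j$ is at most a constant times
$$v\Big(\sigma\sqrt\lambda+\frac\lambda{Dw\rho}+\frac{cv}{\min\{n,\sqrt D\}}\Big).$$
In the final round the groups are singletons, and the loss is at most $|\mathcal A|/(Dw)\le1/(w\sqrt D)$.

*Summation.* The second summand of $\sigma^2$ contributes
$$v\Big(\frac{2^{-k}\lambda}{Dwnh^2}\Big)^{1/2}\lesssim v\rho\;2^{-s-k/2}(s+1)^2(k+1)^2,$$
whose sum over $s$ and $k$ is $\lesssim v\rho$. Every other term is $\lesssim cv^2\ell^4(1/m+1/\sqrt D)$, and there are $\lesssim\ell^2$ rounds. $\square$

This scan uses programmable masks. The next theorem removes the need for them, at the price of very fine features.

**Theorem 5.6.** *For all $m,c,D,v$ and $\varepsilon>0$ there is a profile $F\subset\Omega$ with the following property. For every scan with $m$ shots at yield $D$ there is a scan with the fixed profile $F$ and $m+1$ shots at yield $2D$ that simulates it. More precisely, for every cube in $\mathcal F(1,v)^c$, the joint law of the seed and the last $m$ spectra is within total variation distance $\varepsilon$ of that of the original scan. If the original scan is nonadaptive, so is the new one.*

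*Proof.* Let $h$ be dyadic and let $q\ge2$ and $b$ be integers with $bh\in\mathbb N$. Number the dyadic squares of side $h$ as $Q_1,Q_2,\dots$. The *phase* of $x\in Q_k$ is the fractional part of $bq^kx_1$. Let $F$ be the set of points with phase in $[0,1/2)$.

Fire shot $0$ at position $0$. Then run the original strategy on the spectra of the following shots. When it asks for $\varphi_i$, let $u_{ik}\in[0,1]$ be the mean of $\varphi_1+\dots+\varphi_i$ on $Q_k$, with $u_{0k}=0$. Fire at $(t_i,0)$, where
$$t_i=b^{-1}\sum_k\lfloor qu_{ik}/2\rfloor\,q^{-k-1}\le1/b.$$
For each $k$, the number $bq^kt_i$ is within $1/q$ of $u_{ik}/2$ modulo one.

Let $G_i$ be the set of points whose phase lies in $[u_{ik}/2,(1+u_{ik})/2)$, where $Q_k$ is the square containing the point. Shot $i$ illuminates $G_i$, up to a set of measure $\lesssim1/q+1/(bh)$. The second term accounts for strips of width $1/b$ at the edges of the squares.

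The set $E_i=G_i\setminus\bigcup_{l<i}G_l$ consists of the points with phase in $[(1+u_{i-1,k})/2,(1+u_{ik})/2)$. Since each square contains a whole number of periods, $2|E_i\cap Q_k|=\int_{Q_k}\varphi_i$. By (2.1),
$$\Big|2\int_{E_i}f_j-\int\varphi_if_j\Big|\le3vh.$$
Given the same past, the Poisson means of the two scans therefore differ by $\lesssim D(vh+m/q+m/(bh))$.

The total variation distance of two Poisson laws is at most the difference of their means. Coupling the scans shot by shot bounds their distance by a constant times $mcD(vh+m/q+m/(bh))$. It remains to choose $h$ small and then $q$ and $b$ large. $\square$

## 6. Optimal rates

Define
$$\mathcal E(a,v)=\min\Big\{a,\ \frac{v^2}m+v\Big(\frac a{mD}\Big)^{1/4}+\frac v{\sqrt D}\Big\}.$$

**Theorem 6.1.** *Let $m\ge2$ and $D>0$, and let the cube range over $\prod_{j=1}^c\mathcal F(a_j,v_j)$ with $0<a_j\le1\le v_j$.*

*(i) For every scan with $m$ shots, every estimator and every channel $j$,*
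$$\sup_f\mathbb E\|\hat f_j-f_j\|_2^2\gtrsim\mathcal E(a_j,v_j).$$

*(ii) There is a nonadaptive fixed-profile scan with at most $m$ shots, whose random profile and deterministic positions are constructed from $m$ alone, with the following property. An estimator that uses $D,a_j,v_j$ achieves, for every cube and every channel $j$,*
$$\mathbb E\|\hat f_j-f_j\|_2^2\lesssim\mathcal E(a_j,v_j)\log^3m.$$

*Proof.* We omit the index $j$.

(i) Set the other channels to zero. Proposition 4.2 gives the term $v^2/m$. Apply proposition 4.1 with $g=1$ and the largest dyadic $\rho$ that satisfies $\rho^2\le a/200$ and one of its two conditions. If the restriction $\rho^2\le a/200$ is the binding one, then $v\rho\gtrsim\sqrt a\ge a$. In every case we obtain the remaining two terms, capped at $a$.

(ii) The zero estimator has error at most $a$, which settles bounded $m$. For large $m$, let $N$ be the largest power of two not exceeding $m$, and take
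$$h_s=2^{-s}\quad(s\le\log_2N),\qquad\eta=1/32,\qquad R=\lceil16\log_2m\rceil.$$
Use $L=1+R\log_2N\lesssim\ell^2$ tiles, filling unneeded places with raster tiles. Let $M$ be the largest power of two with $(2L+1)M^2\le m$. Then $M^2\gtrsim m/\ell^2$ and $D'\gtrsim D/\ell^4$. Put
$$\rho=\max\Big\{\frac{64v}{M^2},\Big(\frac{a\ell}{M^2D'}\Big)^{1/4},\frac\ell{\sqrt{D'}}\Big\}\lesssim\frac{v\ell^2}m+\Big(\frac{a\ell^7}{mD}\Big)^{1/4}+\frac{\ell^3}{\sqrt D}.$$

If $2v\rho>a$, output zero. Otherwise run algorithm 1 down to the smallest scale $h_S\ge\rho$. Since $1/N\le\rho\le1/2$, we have $h_S\le2\rho$, and all assumptions of proposition 5.4 hold. In both cases the error is $\lesssim\min\{a,v\rho\}$. $\square$

For the sharp result, let
$$\mathcal R=\inf\ \sup_{f\in\mathcal F(a,v)^c}\ \frac1c\sum_{j=1}^c\mathbb E\|\hat f_j-f_j\|_2^2,$$
where the infimum is over all scans with at most $m$ shots and all estimators. Define $\mathcal R_{\rm non}$ in the same way with nonadaptive scans.

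**Theorem 6.2.** *Fix $0<a\le1\le v$ and $1<\theta<3$, and let $D=m^\theta$. For all sufficiently large $m$ and all $c\ge1$,*
$$\mathcal R\asymp\Big(\frac{\log(1+\min\{c,m\})}{mD}\Big)^{1/4},\qquad\mathcal R_{\rm non}\asymp\Big(\frac{\log m}{mD}\Big)^{1/4}.$$
*The constants, and the required size of $m$, depend only on $a,v,\theta$. Both orders are attained by fixed-profile scans. The second is attained with predetermined positions and a random profile made of rectangles whose sides have order $(\log m/(mD))^{1/4}$.*

*Proof.* Constants may depend on $a,v,\theta$. Put $\beta=(1+\theta)/4$, so that $1/2<\beta<\min\{1,\theta/2\}$.

*Lower bounds.* Let $g=\min\{c,\lfloor\sqrt m\rfloor\}$ and let $\rho$ be the largest dyadic number that satisfies condition (i) of proposition 4.1. Since $\beta>1/2$, for large $m$ we have $\rho^2\le a/(200g)$ and $v\rho\le a/g$. Draw all channels independently from the distribution of that proposition, and average its conclusion over all sets $G$ of size $g$. This gives $\mathcal R\gtrsim v\rho$, which is the claimed bound.

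A nonadaptive scan and its estimator can be applied to $m$ separate groups of $c$ channels, with the same masks and the same worst-case average error. The bound just proved, applied to $cm$ channels, therefore bounds $\mathcal R_{\rm non}$ from below.

*Nonadaptive upper bound.* Let
$$\delta=(1-\beta)/4,\qquad\eta=m^{-\delta},\qquad R=\lceil32/\delta\rceil,\qquad L=1+R\lceil1/\delta\rceil.$$
Choose $M$ as before. Now $L$ and $J$ are constants, so $M^2\asymp m$ and $D'\asymp D$. Let $h_S=1/N$ be the smallest dyadic number that is at least $(a\ell/(M^2D'))^{1/4}$. Then $h_S\asymp m^{-\beta}\ell^{1/4}$.

We can pass from $h_0=1$ to $h_S$ in at most $\lceil1/\delta\rceil$ dyadic steps with $h_{s-1}/h_s\le2m^\delta$. The first condition in (5.3) holds by construction, and the second because $\beta<\theta/2$. The third holds for large $m$ because
$$\frac{vh_{s-1}}{h_s}\le2vm^\delta,\qquad\eta M^2h_s\gtrsim m^{1-\beta-\delta}=m^{3\delta}.$$
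The other assumptions of proposition 5.4 also hold for large $m$. Hence $\mathcal R_{\rm non}\lesssim vh_S$. The size of the rectangles is given by lemma 5.2.

*Adaptive upper bound.* Let $\gamma=\frac12\min\{1-\beta,\theta/2-\beta\}$. If $c\ge m^\gamma$, then $\log(1+\min\{c,m\})\asymp\ell$, and the nonadaptive scan suffices.

If $c<m^\gamma$, use proposition 5.5 with $m-1$ shots and yield $D/2$. Its second term is $\lesssim\ell^6m^{-\beta-\gamma}$ and hence negligible. Theorem 5.6 with $\varepsilon=1/m$ turns this scan into a fixed-profile scan with at most $m$ shots at yield $D$. This changes the error by at most $1/m$. $\square$

**Remark 6.3.** A raster of $m$ square spots cannot tell whether the material in a spot lies in its left or its right half. For fixed $a,v$ its worst-case error is therefore at least of order $m^{-1/2}$, and it needs $\gtrsim\rho^{-2}$ spectra to reach the error $v\rho$. By theorem 6.1, for $\rho$ above the counting limit $D^{-1/2}$ and $v\rho$ below $a$, the optimal number is
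$$m\approx\frac v\rho+\frac a{D\rho^4},$$
where logarithmic factors are ignored throughout. The possible speed-up is thus $\min\{1/(v\rho),\,D\rho^2/a\}$. The first entry is the reciprocal of the fraction of pixels on edges. The second is the ion yield of one pixel divided by the height of the mean spectrum. This is how spectral sparsity enters: molecules that occupy little of the tissue tolerate more multiplexing.

## 7. Conclusions

We have determined the accuracy of compressed IMS when ions are counted and the sample is consumed. For images of bounded variation, a polynomial gain over the raster remains when $D=m^\theta$ with $\theta>1$. It requires neither programmable optics nor gradient measurements, and no point is ionized twice. For $1<\theta<3$ and at least as many channels as shots, adaptivity improves the error by at most a constant factor.

Several limitations remain. The guarantees hold in expectation over a random profile for each cube, and we do not claim that one realization serves all cubes. Outside the range of theorem 6.2, a gap of $\log^3m$ is left. The model assumes complete ablation, exact positioning and a linear detector.

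The scan of lemma 5.2 uses only a fraction $1/(L+2)$ of the material, our constants are not optimized, and we have made no numerical experiments. The profile of theorem 5.6 has exponentially fine features, so that theorem is a statement of principle. It would be of interest to find a profile that attains the optimal rate while using all of the material, and to treat channels that are known to share their edges.
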